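# The Price of Adaptivity in Dimension Independent Private Optimization Without a Public Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Kairouz, Ribero, Rush and Thakurta asked whether private AdaGrad can be dimension independent on unconstrained low-rank problems without an oracle for the gradient subspace. We show that for stochastic losses it cannot, and neither can any other algorithm that works from the same noisy gradients and noisy pre-conditioners.

In high dimension, every such algorithm is subject to the trade-off of noisy gradient descent with one fixed learning rate. Consequently, an AdaGrad guarantee $O(\mathrm{Tr}(G_T)/T)$ after $T$ rounds in dimension $p$ multiplies the privacy error by $(p/T)^{1/4}$, until that error reaches the non-adaptive rate $1/\sqrt T$. This happens already at rank one. For a fixed full-batch objective, adapting to the norm of the minimizer costs a factor $p^{1/4}$, however many rounds are used. We give algorithms that match the first bound up to constants and the second up to logarithms.

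## 1 Introduction

Differentially private gradient descent (DP-GD) has dimension independent error on unconstrained convex problems whose gradients lie in a $k$-dimensional subspace, and it does not need to know the subspace [SSTT21, KRRT20]. Suppose it starts at the origin, uses learning rate $\eta$, adds noise of variance $\sigma^2$ to each coordinate, and meets gradients with second moment at most $\tau^2$. The proof of Theorem 5.1 in [KRRT20] bounds the excess risk of its average iterate by

$$\frac{\|\theta^*\|^2}{2\eta T}+\frac{\eta k\sigma^2}{2}+\frac{\eta\tau^2}{2}.\tag{1}$$

The best $\eta$ depends on $\|\theta^*\|$, $k$ and $\tau$.

Adaptive methods are meant to remove this kind of tuning. AdaGrad, with a learning rate that does not depend on the gradients, has error $O(\mathrm{Tr}(G_T)/T)$, where $G_T$ is its pre-conditioner. Kairouz, Ribero, Rush and Thakurta [KRRT20] propose a private version that noises both the gradient and the pre-conditioner, and then projects on a subspace supplied by an oracle. Their Section 4.2 asks whether the oracle can be dropped in the unconstrained case, as it can for DP-GD.

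We determine what dropping it costs. DP-GD succeeds at signal levels where everything it observes is statistically indistinguishable from pure noise. At those levels no algorithm can tell which learning rate it needs, and we show that every algorithm has, in effect, a learning rate.

### 1.1 Problem Definition

An *instance* is a distribution $\mathcal P$ over convex $L$-Lipschitz losses on $\mathbb R^p$, each with a fixed choice of subgradients. We assume that the mean loss $F$ has a minimizer, and write $\theta^*$ for the one of least norm. The instance has *rank* at most $k$ if all subgradients lie in one $k$-dimensional subspace.

The loss $f_t$ of round $t$ is the average of $b$ fresh draws from $\mathcal P$. The instance is *deterministic* if $\mathcal P$ is a point mass, so that $f_t=F$. This is the full-batch setting.

**Oracle-free algorithms:** In round $t\le T$ the algorithm chooses any $\theta_t\in\mathbb R^p$. Put $\nabla_t=\nabla f_t(\theta_t)$ and $G_t=(\sum_{i\le t}\nabla_i\nabla_i^\top)^{1/2}$. The algorithm receives

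$$y_t=\nabla_t+\sigma z_t,\qquad H_t=G_t+\sigma\sqrt t\,W_t .\tag{2}$$

The noise terms are independent. Here $z_t\sim\mathcal N(0,I_p)$, and $W_t$ comes from the Gaussian Orthogonal Ensemble (GOE), with variance 1 off the diagonal and 2 on it. At the end the algorithm outputs any $\hat\theta\in\mathbb R^p$, and

$$\mathsf{Risk}=\mathbb E F(\hat\theta)-F(\theta^*).$$

The algorithm may be randomized and computationally unbounded. It could output its average iterate, so our lower bounds also apply to regret.

**Privacy calibration:** The releases (2) are those of [KRRT20, Section 4] before projection. Their calibration is

$$\sigma=L\sqrt T/N,\qquad N=\Theta\big(\varepsilon n/\sqrt{\log(1/\delta)}\big).\tag{3}$$

It applies whenever each $f_t$ averages over all $n$ records. This covers deterministic instances. It also covers the online setting with $b=1$, in which one draw from $\mathcal P$ is a whole round's objective. Our theorems allow any $\sigma$, so they also cover minibatches of $b$ records with noise calibrated for subsampling.

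### 1.2 Our Contributions

**Every algorithm has a learning rate:** To travel a distance $D$ down a slope $\lambda$, DP-GD needs $\eta\gtrsim D/(\lambda T)$. It then pays the last two terms of (1). We show that every oracle-free algorithm pays them too.

**Theorem 1.1** (Informal version of Theorem 3.2). *Let $p$ be large. Suppose an oracle-free algorithm solves rank-one problems with slope $\lambda$ and minimizer at distance $D$, and put $\eta=D/(\lambda T)$. Then it has risk $\Omega(\eta k\sigma^2)$ on a deterministic instance of rank $k$, and risk $\Omega(\eta\tau^2)$ on a stochastic rank-one instance with gradients of size $\tau$. Both instances are minimized at the origin.*

**The price of AdaGrad rates:** Take $L=b=1$, $\|\theta^*\|\le1$, and the calibration (3).

**Corollary 1.2** (Informal version of Corollary 3.3 and Theorem 4.1). *For $N\le T\ll\min\{p,N^2\}$, the smallest $A$ for which an oracle-free algorithm guarantees $\mathsf{Risk}\le O(\mathbb E\,\mathrm{Tr}(G_T)/T)+A$ on all rank-one instances is*

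$$A=\Theta\Big(\min\Big\{\frac1{\sqrt T},\ \frac{(p/T)^{1/4}}{N}\Big\}\Big).$$

The dimension independent value $A=O(1/N)$ needs $T=\Omega(\min\{p,N^2\})$. In high dimension this is the number of rounds that DP-GD already uses.

**The price of tuning in the full-batch setting:** Tuned DP-GD has risk $O(\|\theta^*\|\sqrt k/N)$. If $\|\theta^*\|$ is unknown, the best coefficient of $1+\|\theta^*\|$ at rank one is $\tilde\Theta(\min\{1,p^{1/4}/N\})$. If only the rank is unknown, an algorithm that is optimal at rank one has risk $\Omega(k/N)$ at rank $k$. Both lower bounds hold for every $T$ (Corollaries 3.4 and 3.5).

### 1.3 Techniques

We plant the loss in a random subspace and show that the algorithm's whole view is close to pure noise. Any property of the output that can be read from this view is then shared by all the planted problems.

For the term $\eta k\sigma^2$, that property is the norm of the output. The algorithm learns little about the planted direction, so it can move along it only by outputting a very long vector.

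For the term $\eta\tau^2$ the norm is not enough, because an algorithm can add noise of its own. We also track the correlation of the output with the observed gradients. The proof has three steps.

1. Conditioning on the noisy pre-conditioners only tilts the Gaussian prior of the planted direction.
2. A Kalman filter shows that descending a gentle slope requires a large norm or a large correlation, even with adaptive queries.
3. When the gradients have random signs, the posterior of the signs is a high-temperature Ising model. Its anti-concentration turns a large norm or correlation into a large error.

### 1.4 Other Related Work

Dimension independence without constraints goes back to [JT14] and was extended in [SSTT21, LLH+22]. Public or prior information about the gradient geometry is used in [ZWB21, ADF+21].

Tang et al. [TSL24] observe that noise makes DP-Adam behave like DP-SGD with momentum, and propose a bias correction. Ganesh et al. [GMT25] argue that unbiased second-moment estimates break down in high dimension. Compagnoni et al. [CSI+26] compare private optimizers through diffusion limits. These works study particular update rules. Our bounds cover every rule based on (2), including bias correction.

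The closest lower bounds are those of Carmon and Hinder [CH24], from whom we take the term *price of adaptivity* and the plan of pairing a distant minimizer with a nearby one; see also [AK24, KJ24]. The instances of [CH24] are one-dimensional, and their price is polynomial only when distance and gradient size are both unknown. Here each one alone has a polynomial price, caused by the unknown subspace.

Adaptive online learners for privatized gradients [JO19, vdH19] have bounds governed by the norm of the noise, which is $\sigma\sqrt p$. At low rank, Section 4 replaces $\sqrt p$ by $p^{1/4}$ or $(p/T)^{1/4}$.

The exponent $1/4$ is familiar from Gaussian signal detection [IS03] and honest confidence balls [Li89]. Our second-moment calculations are standard for spiked random matrices [PWBM18]. The decomposition of the Ising model is that of Bauerschmidt and Bodineau [BB19].

### 1.5 Notation

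The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive universal constants that may change between uses. We take $\mathrm{sgn}(0)=1$ as the subgradient of $|\cdot|$ at zero.

Let $Y=[y_1,\dots,y_T]\in\mathbb R^{p\times T}$ and $H=(H_1,\dots,H_T)$. The *transcript* $\mathcal T$ consists of $Y$, $H$ and the algorithm's coins. It determines the queries and $\hat\theta$. The *null law* $\mathbb P_0$ is its law when all gradients are zero.

## 2 Background

We use the chain rule for KL divergence, Pinsker's inequality, the bound $\mathrm{TV}\le\sqrt{\chi^2}$, the Paley–Zygmund inequality, and the following standard facts.

**(F1) Change of measure.** For laws $P,Q$, a function $g$ and an event $E$,
$$\mathbb E_Pg\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g,\qquad P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.$$

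**(F2) Gaussian channels.** If $X$ is bounded and $Z$ is an independent standard Gaussian vector, then
$$\mathrm{KL}(X+Z\,\|\,Z)\le\tfrac12\,\mathbb E\|\mathbb E[X\mid X+Z]\|^2.$$
This is the Gaussian log-Sobolev inequality [Gro75], because the gradient of the log-likelihood ratio is the posterior mean.

**(F3) Random projections.** Let $V$ be a uniformly random $p\times k$ matrix with orthonormal columns, let $u$ be a unit vector, and put $U=p\|V^\top u\|^2$. Then $U$ is below $\chi^2_k$ in the convex order. In particular, $\mathbb Ee^{U/4}\le2^{k/2}$, and $\Pr(U\le ak)\le(ea)^{k/2}$ for $0<a<1$.

**(F4) Random matrices** [DS01]. A $d\times d$ GOE matrix satisfies $\mathbb E\|W\|\le C\sqrt d$ and $\Pr(\|W\|>3\sqrt d)\le2e^{-cd}$. A $p\times T$ standard Gaussian matrix with $T\le p$ satisfies $\mathbb E\|Y^\top Y/p-I\|\le C\sqrt{T/p}$.

**(F5) Brascamp–Lieb** [BL76]. A density $e^{-\Phi}$ with $\nabla^2\Phi\succeq aI\succ0$ has covariance at most $I/a$.

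## 3 Lower Bounds for Oracle-Free Algorithms

**Definition 3.1.** An algorithm *descends slope $\lambda$ to distance $D$* if its risk is at most $\lambda D/100$ on every deterministic instance
$$F(\theta)=\lambda\,|\langle v,\theta\rangle-D|,\qquad \tfrac12\le\|v\|\le2 .\tag{4}$$

The origin has risk $\lambda D$, so this asks only for constant-factor progress. The instances (4) are $2\lambda$-Lipschitz and have $\|\theta^*\|\le2D$.

Put $\rho=\min\{b,\,2\log(200T)\}$, so that $\rho=1$ when $b=1$.

**Theorem 3.2** (Appendices A and B). *There is a universal $c_*\in(0,1/4)$ with the following property. Suppose an oracle-free algorithm descends slope $\lambda\ge\sigma/\sqrt T$ to distance $D$, and let $\eta=D/(\lambda T)$.*

*(a) Suppose $\lambda^2T/\sigma^2\le c_*\sqrt p$ and $1\le k\le c_*\sqrt p$. Then there is a deterministic $\sigma\sqrt{k/T}$-Lipschitz instance of rank $k$, with $\theta^*=0$, on which*
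$$\mathsf{Risk}\ge c_*\,\eta k\sigma^2.$$

*(b) Suppose $\tau\ge\lambda\sqrt T$ and $\rho\tau^2/\sigma^2\le c_*\sqrt{p/T}$. Then there is a rank-one instance, supported on three $2\tau\sqrt b$-Lipschitz losses, with $\theta^*=0$ and $\mathbb E\|\nabla_t\|^2\le8\tau^2$, on which*
$$\mathsf{Risk}\ge c_*\,\eta\tau^2.$$

The corollaries below are proved in Appendix C.

### 3.1 AdaGrad Rates

**Corollary 3.3.** *Let $K\ge1$ and $m=\min\{L/\sqrt b,\ \sigma(p/T)^{1/4}/\sqrt\rho\}$. Assume $T\ge CK^2$ and $m\ge CK\sigma$. Suppose an oracle-free algorithm satisfies*
$$\mathsf{Risk}\le KD\,\frac{\mathbb E\,\mathrm{Tr}(G_T)}{T}+A\tag{5}$$
*on every $L$-Lipschitz rank-one instance with $\|\theta^*\|\le D$. Then $A\ge cDm/(K\sqrt T)$.*

Take $b=1$ and the calibration (3). Suppose that $T\ge CK^2$ and that (5) holds with $A\le K'LD/N$ for some $K'\ge1$. Whether or not $m\ge CK\sigma$, it follows that $m/\sigma=\min\{N/\sqrt T,(p/T)^{1/4}\}\le CKK'$. Hence
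$$T\ \ge\ \min\{p,N^2\}/(CKK')^4 .$$
Allowing logarithmic factors in (5) therefore changes the conclusion only by logarithmic factors.

**Remark 1.** The corollary concerns one algorithm that meets (5) on all instances at once, as AdaGrad does. If the size of the gradients is known in advance, (1) already gives a dimension independent bound.

### 3.2 Full-Batch Objectives

**Corollary 3.4** (Unknown distance). *Let $m=\min\{L,\sigma p^{1/4}/\sqrt T\}$ and assume $m\ge C\sigma/\sqrt T$. Suppose an oracle-free algorithm has $\mathsf{Risk}\le\alpha(1+\|\theta^*\|)$ on every deterministic $L$-Lipschitz rank-one instance with $\|\theta^*\|\le\sqrt p$. Then $\alpha\ge cm$.*

**Corollary 3.5** (Unknown rank). *Let $K\ge1$ and $\max\{K^2,k\}\le c\min\{\sqrt p,\,L^2T/\sigma^2\}$. Suppose an oracle-free algorithm has $\mathsf{Risk}\le KD\sigma/\sqrt T$ on every deterministic $L$-Lipschitz rank-one instance with $\|\theta^*\|\le D$. Then it has $\mathsf{Risk}\ge ckD\sigma/(K\sqrt T)$ on a deterministic $L$-Lipschitz instance of rank $k$ with $\theta^*=0$.*

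Under (3) we have $\sigma/\sqrt T=L/N$, so neither bound depends on $T$.

## 4 Matching Algorithms

Both algorithms ignore $H_t$, and both take an upper bound $k$ on the rank.

**Algorithm 1** (unknown gradient size). Let $B=L^2+\sigma^2(kT+\sqrt{pT})$ and $\hat U_t=\sum_{i\le t}(\|y_i\|^2-p\sigma^2)$, with $\hat U_0=0$. In round $t$:

1. Let $B_t$ be the least of $B,4B,16B,\dots$ that is at least $\max_{i<t}\hat U_i$.
2. If $t=1$ or $B_t\ne B_{t-1}$, reset $\theta_t=0$.
3. Receive $y_t$ and set $\theta_{t+1}=\theta_t-Dy_t/\sqrt{B_t}$.

Output the average iterate.

**Theorem 4.1** (Appendix C). *On every $L$-Lipschitz instance of rank at most $k$ with $\|\theta^*\|\le D$, Algorithm 1 has*
$$\mathsf{Risk}\le CD\left(\frac{\mathbb E\,\mathrm{Tr}(G_T)+L}{T}+\frac{\sigma}{\sqrt T}\Big(\sqrt k+(p/T)^{1/4}\Big)\right).$$

Under (3) with $T\ge N$, the term $L/T$ is absorbed by the last term. At rank one with $\sigma\le L$, (1) also gives risk $O(DL/\sqrt T)$. The better of these two bounds matches Corollary 3.3 for $b=1$, which proves Corollary 1.2.

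**Algorithm 2** (unknown distance). Given $J\le T$, let $T_0=\lfloor T/J\rfloor$ and $B^2=T_0(L^2+\sigma^2(k+\sqrt p))$. For $j=0,\dots,J-1$:

1. Run DP-GD from the origin for $T_0$ rounds with $\eta_j=2^j/B$. Let $S_j$ be the sum of its noisy gradients.
2. Accept the run if $\|S_j\|^2-pT_0\sigma^2\le90B^2$.

Output the average iterate of the first accepted run, or of the last run if none is accepted.

**Theorem 4.2** (Appendix C). *On every deterministic $L$-Lipschitz instance of rank at most $k$ with $\|\theta^*\|\le2^{J-1}$, Algorithm 2 has*
$$\mathsf{Risk}\le CJ^{3/2}(1+\|\theta^*\|)\,\frac{L+\sigma(\sqrt k+p^{1/4})}{\sqrt T}.$$

Take $J=O(\log p)$, the calibration (3), and $T\ge N^2$. The better of Algorithm 2 and the constant output $0$ matches Corollary 3.4 up to a factor $O(\log^{3/2}p)$.

## 5 Discussion

If the subspace is known, both algorithms can be run inside it with $p=k$, and the fourth-root terms disappear. Public knowledge of the subspace is therefore useful even without constraints, because it makes adaptation possible.

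The restriction to the releases (2) is essential. Suppose the scalar $\|\nabla_t\|+\sigma g_t$, with $g_t\sim\mathcal N(0,1)$, is also released. Its sensitivity is no larger than that of the gradient. If Algorithm 1 builds $\hat U_t$ from these scalars, the proof of Theorem 4.1 goes through with $p$ replaced by 1. So one noisy scalar restores AdaGrad rates, while the full noisy pre-conditioner does not. Private selection among runs [LT19], random projection before noising [ABG+22], and non-isotropic or correlated noise are also outside our model.

Corollary 3.3 uses losses that vary between rounds, as in online or minibatch training. Our full-batch bounds concern distance and rank. We leave open whether an oracle-free algorithm can satisfy (5) with a dimension independent privacy term on deterministic instances alone.

## Appendix A: Proof of Theorem 3.2(a)

In Appendices A and B we divide all losses by $\sigma$, and so assume $\sigma=1$.

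**Lemma A.1.** *Let $V$ be as in (F3). Run any oracle-free algorithm on $F(\theta)=\phi(V^\top\theta)$, where $\phi$ is convex and $\ell$-Lipschitz, and put $s^2=\ell^2T$.*

1. *The KL divergence of the law of $(V,\mathcal T)$ from $\mathrm{Law}(V)\otimes\mathbb P_0$ is at most $s^2$.*
2. *Every unit vector $u$ determined by $\mathcal T$ has $\mathbb E\|V^\top u\|^2\le4(s^2+k)/p$.*
3. *$\mathrm{KL}(\mathrm{Law}(\mathcal T)\|\mathbb P_0)\le3s^2(s^2+k)/p$.*

*Proof.* Let $X_t=[\nabla_t,\ G_t/\sqrt{2t}]$, a $p\times(p+1)$ matrix. The observation $[y_t,\ H_t/\sqrt{2t}]$ is $X_t$ plus a standard Gaussian in the Euclidean space of pairs (vector, symmetric matrix). Since $\|G_t\|_F^2=\sum_{i\le t}\|\nabla_i\|^2$, we have $\|X_t\|_F^2\le\frac32\ell^2$. The chain rule gives item 1.

Item 2 follows from item 1, (F1) with $g=p\|V^\top u\|^2/4$, and (F3).

For item 3, let $\Pi=VV^\top$ and $\mu=\|\mathbb E[\Pi\mid\mathcal T]\|$. Applying item 2 to a top eigenvector of $\mathbb E[\Pi\mid\mathcal T]$ gives $\mathbb E\mu\le4(s^2+k)/p$. Put $\bar X_t=\mathbb E[X_t\mid\mathcal T]$. Since $\Pi X_t=X_t$,
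$$\|\bar X_t\|_F^2=\mathbb E\big[\langle\Pi\bar X_t,X_t\rangle\mid\mathcal T\big]\le\sqrt{\mu}\,\|\bar X_t\|_F\cdot\sqrt{3/2}\,\ell .$$
Thus $\|\bar X_t\|_F^2\le\frac32\mu\ell^2$. Apply the chain rule, and use (F2) in each round conditionally on the past. By Jensen's inequality, conditioning on all of $\mathcal T$ can only increase the second moment of a posterior mean. The divergence is therefore at most $\frac12\sum_t\mathbb E\|\bar X_t\|_F^2\le\frac34s^2\,\mathbb E\mu$. ∎

*Proof of Theorem 3.2(a).* Let $s=\lambda\sqrt T\ge1$. Let $u=\hat\theta/\|\hat\theta\|$, or a fixed unit vector if $\hat\theta=0$.

First run the algorithm on (4), with $v$ uniform on the unit sphere. By Markov's inequality, $\langle v,\hat\theta\rangle\ge D/2$ with probability at least $0.98$. By item 2 of the lemma, $|\langle v,u\rangle|\le9s/\sqrt p$ with probability at least $0.9$. So with probability at least $0.88$,
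$$\|\hat\theta\|\ge D\sqrt p/(18s).\tag{6}$$

Now run it on $F(\theta)=\sqrt{k/T}\,\|V^\top\theta\|$, for which $\ell^2T=k$. By item 3, each of the two transcripts has KL divergence at most $6c_*^2$ from $\mathbb P_0$. For small $c_*$, (6) therefore holds in the second experiment with probability at least $0.8$.

Let $a=e^{-15}$. Item 1, (F1) and (F3) give, in the second experiment,
$$\Pr\big(\|V^\top u\|^2\le ak/p\big)\le\frac{k+\log2}{7k}<0.3 .$$
With probability at least $1/2$ we thus have
$$F(\hat\theta)\ge\sqrt{\frac kT}\,\sqrt{\frac{ak}{p}}\;\frac{D\sqrt p}{18s}=\frac{\sqrt a}{18}\,\eta k .$$
Hence some fixed $V$ has risk at least $\sqrt a\,\eta k/36$. ∎

## Appendix B: Proof of Theorem 3.2(b)

Put
$$\bar\tau=\sqrt\rho\,\tau,\qquad \bar s=\bar\tau\sqrt T,\qquad\kappa=\bar\tau^2\sqrt{T/p}\le c_* .$$
Since $\bar\tau\ge\tau\ge\lambda\sqrt T\ge1$, each of $T/p$, $\bar s^2/p$ and $\bar\tau^4/p$ is at most $\kappa^2$. We write $o(1)$ for a quantity that tends to zero with $\kappa$, uniformly in the algorithm and in all other parameters. We take $c_*$ small enough throughout.

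Define the *gain* of a transcript by
$$\Gamma=\frac{\tau\|Y^\top\hat\theta\|}{p}+\frac{\|\hat\theta\|}{\sqrt p}.$$

### B.1 The pre-conditioners only tilt the prior

Let $v\sim\mathcal N(0,I/p)$, and suppose that $\nabla_t=\pm\tau_tv$ for fixed numbers $0\le\tau_t\le\bar\tau$. Whatever the signs are,
$$H_t/\sqrt t=\ell_t\,vv^\top/\|v\|+W_t,\qquad \ell_t^2=\frac1t\sum_{i\le t}\tau_i^2 .$$
So $H$ can be generated before the first round. Put
$$s^2=\sum_t\ell_t^2\le\bar s^2,\qquad M=\frac1s\sum_t\frac{\ell_tH_t}{\sqrt t},$$
with $M=H_1$ if $s=0$. Under the null law, $M$ is a GOE matrix. Let $\bar M=M\cdot\mathbf 1\{\|M\|\le3\sqrt p\}$.

**Lemma B.1.** *The law of $(v,H)$ is within $o(1)$ in total variation of the following* modified law*: $H$ has its null law, and*
$$v\mid H\sim\mathcal N(0,R),\qquad R=\big((p+s^2)I-s\bar M\big)^{-1}.$$
*Moreover, $0\prec R\preceq2I/p$ and $\|R-I/p\|\le Cs/p^{3/2}$.*

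*Proof.* The bounds on $R$ follow from $\|s\bar M-s^2I\|/p\le4s/\sqrt p\le4\kappa$.

We have $M=s\,vv^\top/\|v\|+W$, with $W$ a GOE matrix independent of $v$. Complete the unit coefficient vector defining $M$ to an orthonormal basis of $\mathbb R^T$. The other resulting combinations of the $H_t/\sqrt t$ are pure noise, independent of $(v,M)$. It therefore suffices to study the law $\mu_0$ of $(v,M)$.

*The marginal of $M$.* Except with probability $o(1)$, $\|v\|\le2$. Condition on any such value of $\|v\|$, and let $u,u'$ be independent uniform unit vectors. By (F3), the divergence of $M$ from the GOE satisfies
$$1+\chi^2=\mathbb E\exp\big(s^2\|v\|^2\langle u,u'\rangle^2/2\big)\le(1-4s^2/p)^{-1/2}.$$
So the law of $M$ is within $o(1)$ of the GOE.

*The conditional law of $v$.* Write $d=\|v\|^2-1$, and let $\mu_1$ be the law of $(v,\ svv^\top+W)$. Then
$$\mathrm{KL}(\mu_0\|\mu_1)=\tfrac{s^2}4\,\mathbb E(\|v\|^2-\|v\|)^2\le\tfrac{s^2}4\,\mathbb Ed^2=\tfrac{s^2}{2p}=o(1).$$
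Let $\mu_2$ be $\mu_1$ reweighted by $w(v)=e^{s^2d^2/4}\mathbf 1\{\|v\|\le2\}$ and normalized. The tail bound $\Pr(|d|>x)\le2e^{-px^2/24}$, valid for $0\le x\le3$, gives
$$\mathbb E|w-1|\le\Pr(\|v\|>2)+\int_0^3s^2x\,e^{s^2x^2/4-px^2/24}\,dx=o(1).$$
Hence $\mu_2$ is within $o(1)$ of $\mu_0$.

With respect to Lebesgue measure times the GOE, $\mu_1$ has density proportional to
$$\exp\big(-\tfrac p2\|v\|^2+\tfrac s2v^\top Mv-\tfrac{s^2}4\|v\|^4\big).$$
The weight $w$ cancels the quartic term. So under $\mu_2$, when $\|M\|\le3\sqrt p$, the law of $v$ given $M$ is $\mathcal N(0,R)$ conditioned on $\|v\|\le2$. This conditioning event has probability $1-o(1)$, because $R\preceq2I/p$. Together with the marginal of $M$ and (F4), this proves the lemma. ∎

The rest of the experiment is generated from $(v,H)$ by a fixed random procedure. Passing to the modified law thus changes every probability by $o(1)$.

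### B.2 Descending a slope requires large gain

**Lemma B.2.** $\mathbb P_0\big(\Gamma\ge\tau D/(2\lambda\sqrt T)\big)\ge0.48-o(1)$.

*Proof.* Run the algorithm on the loss in (4) with $v\sim\mathcal N(0,I/p)$. Put $\theta_{T+1}=\hat\theta$ and $x_t=\langle v,\theta_t\rangle$. Then $\nabla_t=a_tv$, where $a_t=\lambda\,\mathrm{sgn}(x_t-D)$. Lemma B.1 applies with $s=\lambda\sqrt T\le\tau$, and we work under the modified law. By Definition 3.1 and Markov's inequality,
$$\Pr(x_{T+1}\ge D/2)\ge0.98-o(1).\tag{7}$$

*The filter.* Consider an observer who knows $H$ and the coins, and then sees $x_1,y_1,\dots,x_T,y_T,x_{T+1}$ in this order. Each observation is a linear function of $v$, with coefficients determined by the observer's past, plus independent Gaussian noise in the case of $y_t$. The posterior of $v$ is therefore Gaussian at every stage.

Call it $\mathcal N(m_t,\Sigma_t)$ after $x_t$ and $\mathcal N(m_t',\Sigma_t')$ after $y_t$, starting from $m_0'=0$ and $\Sigma_0'=R$. The updates are
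$$m_t=m_{t-1}'+\zeta_tu_t,\qquad\Sigma_t=\Sigma_{t-1}'-u_tu_t^\top,\qquad u_t=\frac{\Sigma_{t-1}'\theta_t}{(\theta_t^\top\Sigma_{t-1}'\theta_t)^{1/2}},$$
$$m_t'=m_t+a_t\Sigma_t'(y_t-a_tm_t),\qquad\Sigma_t'=\Sigma_t(I+\lambda^2\Sigma_t)^{-1}.$$
Here $\zeta_t$ is the standardized innovation of $x_t$, which is $\mathcal N(0,1)$ given the past. If the denominator vanishes, take $u_t=0$ and let $\zeta_t$ be a fresh standard Gaussian. Given the past and $\zeta_t$, we have $y_t\sim\mathcal N(a_tm_t,\ I+\lambda^2\Sigma_t)$.

The covariances, and hence the vectors $u_t$, depend only on $R$ and the queries. They are thus functions of $\mathcal T$.

Let $\beta=4(T+s^2)/p$, so that $\tau^2\beta\le8\kappa^2$. All covariances lie between $0$ and $R\preceq2I/p$. Each $x_t$ lowers the trace by at most $2/p$, and each $y_t$ lowers it by at most $4\lambda^2/p$. So for $t\le T$,
$$\mathrm{Tr}(R-\Sigma_t')\le\beta,\qquad\mathbb E\|m_t\|^2=\mathbb E\,\mathrm{Tr}(R-\Sigma_t)\le\beta.\tag{8}$$

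*The innovations are nearly independent of the transcript.* Compare the law of $(\mathcal T,\zeta)$ with $\mathbb P_0\otimes\mathcal N(0,I_{T+1})$. By the chain rule and (8), the KL divergence is at most
$$\sum_{t\le T}\mathbb E\Big[\tfrac12\lambda^2\|m_t\|^2+\tfrac14\lambda^4\|\Sigma_t\|_F^2\Big]\le\tfrac12s^2\beta+\frac{s^4}{p}\le s^2\beta=o(1).\tag{9}$$
Under the product law, $Z=\sum_{t\le T+1}\zeta_t\langle u_t,\hat\theta\rangle$ is symmetric. Hence, in our experiment,
$$\Pr(Z\le0)\ge\tfrac12-o(1).\tag{10}$$

*The drift.* Summing the updates gives $m_{T+1}=\sum_{t\le T+1}\zeta_tu_t+Ya/p+\Delta$, where $a=(a_1,\dots,a_T)$ and
$$\Delta=\sum_{t\le T}a_t(\Sigma_t'-I/p)(y_t-a_tm_t)-\frac{\lambda^2}p\sum_{t\le T}m_t .$$
By (8) and Lemma B.1,
$$\|\Sigma_t'-I/p\|_F^2\le2\|R-\Sigma_t'\|_F^2+2\|R-I/p\|_F^2\le\frac{4\beta}p+\frac{Cs^2}{p^2}\le\frac{C\beta}p .$$
The first sum in $\Delta$ is a martingale, and $I+\lambda^2\Sigma_t\preceq2I$. Its second moment is thus at most $Cs^2\beta/p$. The second term has second moment at most $s^4\beta/p^2$. Therefore
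$$\mathbb E\|\Delta\|^2\le Cs^2\beta/p\le C\kappa^2s^2/(\tau^2p).$$
With probability $1-o(1)$ we then have $\|\Delta\|\le s/(\tau\sqrt p)$.

The observer has seen $x_{T+1}$, so $x_{T+1}=\langle m_{T+1},\hat\theta\rangle$. Since $\|a\|=s$, with probability $1-o(1)$,
$$x_{T+1}\le Z+\frac sp\|Y^\top\hat\theta\|+\frac{s}{\tau\sqrt p}\|\hat\theta\|=Z+\frac s\tau\,\Gamma .$$
Combining this with (7) and (10) gives $\Gamma\ge\tau D/(2s)$ with probability at least $0.48-o(1)$. By (9), the same holds under $\mathbb P_0$. ∎

### B.3 An anti-concentration lemma

**Lemma B.3.** *Let $\xi\in\{\pm1\}^T$ have law proportional to $\exp(\frac12\xi^\top\Psi\xi)$, where $\Psi$ is symmetric and $\|\Psi\|\le1/8$. Let $g$ be an independent standard Gaussian. Then for all $h\in\mathbb R^T$ and $\nu\ge0$, with $c_1=1/600$,*
$$\Pr\big(|\langle h,\xi\rangle+\nu g|\ge c_1(\|h\|+\nu)\big)\ge c_1 .$$

*Proof.* Replacing $\Psi$ by $\Omega=\Psi+I/4$ does not change the law, and $\frac18I\preceq\Omega\preceq\frac38I$. Draw $\varphi\mid\xi\sim\mathcal N(\Omega\xi,\Omega)$. The joint density is proportional to $\exp(\langle\varphi,\xi\rangle-\frac12\varphi^\top\Omega^{-1}\varphi)$. So given $\varphi$, the $\xi_t$ are independent with means $\tanh\varphi_t$.

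Up to a constant, the negative log-density of $\varphi$ is $\frac12\varphi^\top\Omega^{-1}\varphi-\sum_t\log\cosh\varphi_t$. This function is even and has Hessian at least $\frac53I$. By (F5), $\mathbb E\varphi_t^2\le3/5$, and hence $\mathbb E\,\mathrm{Var}(\xi_t\mid\varphi)\ge1-\mathbb E\varphi_t^2\ge2/5$.

Let $x,x'$ be copies of $\langle h,\xi\rangle+\nu g$ that are independent given $\varphi$, and put $w^2=\|h\|^2+\nu^2$. Then $\mathbb E(x-x')^2\ge\frac45w^2$. Given $\varphi$ and the numbers $|\xi_t-\xi_t'|\le2$, the difference $x-x'$ is a Rademacher sum plus an independent Gaussian. So $\mathbb E(x-x')^4\le3(4w^2)^2$.

Paley–Zygmund gives $\Pr((x-x')^2\ge\frac25w^2)\ge1/300$. Therefore $\Pr(|x|\ge0.3w)\ge1/600$. Finally, $w\ge(\|h\|+\nu)/\sqrt2$. ∎

### B.4 Large gain causes large error

**The instance.** Let $c_0=c_1/100$ and $q=c_0/\sqrt{bT}$. Given $v$, a loss is $\tau\sqrt b\,|\langle v,\theta\rangle|$ with probability $q$. Otherwise it is $\pm\tau\sqrt b\,\langle v,\theta\rangle$ with a fair sign. Thus
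$$F(\theta)=c_0\tau\,|\langle v,\theta\rangle|/\sqrt T,\qquad\theta^*=0.$$
Each sampled gradient is $\tau\sqrt b\,v$ times a sign with conditional mean $\pm q$. For $\|v\|\le2$ the losses are $2\tau\sqrt b$-Lipschitz, and $\mathbb E\|\nabla_t\|^2\le4\tau^2(1+bq^2)\le8\tau^2$. We draw $v\sim\mathcal N(0,I/p)$.

**Fair signs.** Replace all $bT$ signs by fair ones. This costs at most $bTq^2=c_0^2$ in KL divergence, so it changes the law of $(v,\mathcal T)$ by at most $c_0$ in total variation.

Now $\nabla_t=\tau r_t\xi_tv$, where $\sqrt b\,r_t$ is the absolute value of a sum of $b$ fair signs and $\xi_t$ is an independent fair sign. We have $\mathbb Er_t^2=1$ and $\mathbb Er_t^4\le3$. Call $r=(r_1,\dots,r_T)$ *admissible* if $\max_tr_t^2\le\rho$. By Hoeffding's inequality and the bound $r_t^2\le b$, this has probability at least $0.99$.

Fix an admissible $r$ and let $\Lambda=\mathrm{diag}(\tau r_t)$, so that $\|\Lambda\|\le\bar\tau$. Pass to the modified law of Lemma B.1. Then $Y$ is $v(\Lambda\xi)^\top$ plus a standard Gaussian matrix.

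**The transcript is nearly null.** Condition on $H$. Let $(v',\xi')$ be an independent copy of $(v,\xi)$, and put $\omega=\xi^\top\Lambda^2\xi'$. This is a Rademacher sum with $|\omega|\le\bar s^2\le\kappa^2p$ and variance at most $\bar\tau^4T=\kappa^2p$. Since $R\preceq2I/p$, the divergence of $Y$ from its null law satisfies
$$1+\chi^2=\mathbb Ee^{\omega\langle v,v'\rangle}=\mathbb E\det(I-\omega^2R^2)^{-1/2}\le\mathbb Ee^{4\omega^2/p}\le(1-8\kappa^2)^{-1/2}.\tag{11}$$
So given $r$, the law of $\mathcal T$ is within $o(1)$ of $\mathbb P_0$.

**The posterior.** Let $Q=(R^{-1}+\mathrm{Tr}(\Lambda^2)I)^{-1}$. Given $r$ and $\mathcal T$, the density of $(v,\xi)$ is proportional to $\exp(-\frac12v^\top Q^{-1}v+\langle v,Y\Lambda\xi\rangle)$. Hence $v\mid\xi\sim\mathcal N(QY\Lambda\xi,\,Q)$.

Since $\xi^\top\Lambda^2\xi$ is constant, the law of $\xi$ is proportional to $\exp(\frac12\xi^\top\Psi\xi)$, where
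$$\Psi=\Lambda(Y^\top QY-I)\Lambda .$$
So $\langle v,\hat\theta\rangle$ is conditionally distributed as $\langle h,\xi\rangle+\nu g$, with $h=\Lambda Y^\top Q\hat\theta$ and $\nu^2=\hat\theta^\top Q\hat\theta$.

Because $\mathrm{Tr}(\Lambda^2)\le\bar s^2$, the Neumann series gives
$$\Big\|Q-\frac Ip-\frac{s\bar M}{p^2}\Big\|\le\frac{C\bar s^2}{p^2},\qquad\Big\|Q-\frac Ip\Big\|\le\frac{C\bar s}{p^{3/2}},\qquad Q\succeq\frac I{2p}.\tag{12}$$

**A good event.** Let $E$ be the event that $r$ is admissible and the following three conditions hold:

1. $\Gamma\ge\tau D/(2\lambda\sqrt T)$;
2. $\|\Lambda Y^\top\hat\theta\|\ge\frac\tau2\|Y^\top\hat\theta\|$;
3. $\|Y^\top Y/p-I\|\le\sqrt{T/(\kappa p)}$ and $\|Y^\top MY\|\le p\sqrt{T/\kappa}$.

Suppose first that $\mathcal T\sim\mathbb P_0$, independently of $r$. Condition 1 has probability at least $0.48-o(1)$, by Lemma B.2. Given $\mathcal T$, condition 2 has probability at least $3/16$, by Paley–Zygmund applied to $\sum_tr_t^2\langle y_t,\hat\theta\rangle^2$. Given $r$, condition 3 has probability $1-o(1)$, by (F4) and Markov's inequality. For this we use that $M$ is independent of $Y$, so its compression to the column space of $Y$ is a $T\times T$ GOE matrix.

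Hence $E$ has probability at least $\frac3{16}\cdot0.48-0.01-o(1)$. By (11), $E$ has probability at least $0.07$ in the modified experiment with fair signs.

On $E$ we have $\|Y\|\le2\sqrt p$, and (12) gives
$$\|\Psi\|\le\bar\tau^2\Big(\sqrt{\frac T{\kappa p}}+\frac{\bar s}{p}\sqrt{\frac T\kappa}+\frac{C\bar s^2}p\Big)\le\sqrt\kappa+\kappa^{3/2}+C\kappa^2\le\frac18 .$$
Using $\bar\tau\bar s/\sqrt p=\kappa$, it also gives
$$\|h\|\ge\frac{\|\Lambda Y^\top\hat\theta\|}p-C\kappa\frac{\|\hat\theta\|}{\sqrt p},\qquad\nu\ge\frac{\|\hat\theta\|}{\sqrt{2p}} .$$
Thus $\|h\|+\nu\ge\Gamma/2$ on $E$.

**Conclusion.** By Lemma B.3, with probability at least $0.07c_1$,
$$|\langle v,\hat\theta\rangle|\ge\frac{c_1\tau D}{4\lambda\sqrt T}.\tag{13}$$
Undoing the modified law costs $o(1)$, and restoring the true signs costs $c_0=0.01c_1$. Requiring $\frac12\le\|v\|\le2$ costs a further $o(1)$. So there is a fixed $v$ with $\frac12\le\|v\|\le2$ for which (13) has probability at least $0.05c_1$ in the true experiment. For this $v$,
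$$\mathsf{Risk}\ge0.05c_1\cdot\frac{c_0\tau}{\sqrt T}\cdot\frac{c_1\tau D}{4\lambda\sqrt T}=\frac{c_0c_1^2}{80}\,\eta\tau^2 .\qquad∎$$

## Appendix C: Proofs of the Corollaries and Upper Bounds

### C.1 Corollary 3.3

Let $\tau=\sqrt{c_*}\,m$ and $\lambda=c_*\tau/(10K\sqrt T)$. Then $2\tau\sqrt b\le L$, and the hypotheses of Theorem 3.2(b) on $\tau$ hold. The assumption $m\ge CK\sigma$ gives $\lambda\ge\sigma/\sqrt T$.

Suppose $A\le\lambda D/400$. The instances (4) with distance $D/2$ have $\|\theta^*\|\le D$ and $\mathrm{Tr}(G_T)\le2\lambda\sqrt T$. On them, (5) gives risk at most $2KD\lambda/\sqrt T+A\le\lambda D/200$, because $T\ge CK^2$. So the algorithm descends slope $\lambda$ to distance $D/2$.

Theorem 3.2(b) now yields an instance with risk at least $c_*\tau^2D/(2\lambda T)=5K\tau D/\sqrt T$. That instance has rank one, so $\mathbb E\,\mathrm{Tr}(G_T)\le\tau\sqrt{8T}$. Then (5) bounds its risk by $4K\tau D/\sqrt T$, a contradiction. Hence $A>\lambda D/400$. ∎

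### C.2 Corollaries 3.4 and 3.5

For Corollary 3.4, let $D=\sqrt p/2$ and $\lambda=c_*m$. Then $\sigma/\sqrt T\le\lambda\le L/2$ and $1\le\lambda^2T/\sigma^2\le c_*\sqrt p$. Suppose $\alpha\le\lambda/400$. The risk on (4) is then at most $\alpha(1+\sqrt p)\le\lambda D/100$. Theorem 3.2(a) with $k=1$ gives an instance with $\theta^*=0$, and so
$$\alpha\ge\frac{c_*\sigma^2\sqrt p}{2\lambda T}\ge\frac m2 .$$
This is a contradiction, so $\alpha>c_*m/400$.

For Corollary 3.5, let $\lambda=200K\sigma/\sqrt T$. The assumption on $K$ and $k$ gives $2\lambda\le L$, $\sigma\sqrt{k/T}\le L$, and the hypotheses of Theorem 3.2(a). The algorithm descends slope $\lambda$ to distance $D/2$. The theorem gives risk at least $c_*kD\sigma/(400K\sqrt T)$. ∎

### C.3 Theorem 4.1

Let $\Pi$ project on the gradient subspace. Between two resets the learning rate $\eta$ is constant. Telescoping $\|\Pi(\theta_t-\theta^*)\|^2$ over such a stretch gives
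$$\sum_t\langle\Pi y_t,\theta_t-\theta^*\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|\Pi y_t\|^2.$$
The values of $\sqrt{B_t}$ at least double at each reset, and $B_t$ and $\theta_t$ are fixed before round $t$. Summing over stretches and using convexity,
$$T\cdot\mathsf{Risk}\le D\,\mathbb E\Big[\sqrt{B_T}+\frac12\sum_t\frac{\|\nabla_t\|^2+k\sigma^2}{\sqrt{B_t}}\Big].\tag{14}$$

Let $U_t=\sum_{i\le t}\|\nabla_i\|^2$ and $\mathcal E=\max_t|\hat U_t-U_t|$. The process $\hat U_t-U_t$ is a martingale whose increments have variance at most $4\sigma^2L^2+2p\sigma^4$. Doob's inequality gives
$$\mathbb E\,\mathcal E\le4\sigma L\sqrt T+3\sigma^2\sqrt{pT}\le3B.$$

We have $B_T\le B+4(U_T+\mathcal E)$ and $\sum_tk\sigma^2/\sqrt{B_t}\le\sqrt B$. It remains to bound $\sum_t\|\nabla_t\|^2/\sqrt{B_t}$. Note that $U_t\le U_{t-1}+L^2\le2B_t+\mathcal E$.

- Rounds with $U_t>2\mathcal E$ have $B_t\ge U_t/4$. They contribute at most $2\sum_t\|\nabla_t\|^2/\sqrt{U_t}\le4\sqrt{U_T}$.
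- The other rounds contribute at most $2\mathcal E/\sqrt B$.

So (14) is at most $CD(\mathbb E\sqrt{U_T}+\sqrt B)$. Finally, $\sqrt{U_T}=\|G_T\|_F\le\mathrm{Tr}(G_T)$. ∎

### C.4 Theorem 4.2

Let $r=\|\theta^*\|$, and let $j^*$ be the least $j\ge0$ with $2^j\ge r$. Let $X_j\ge0$ be $T_0$ times the excess loss of the average iterate of run $j$. The runs are independent.

The test statistic equals $\|\Pi S_j\|^2+e_j$, where $e_j=\|(I-\Pi)S_j\|^2-pT_0\sigma^2$. The vector $(I-\Pi)S_j$ is pure noise, so $\mathbb E|e_j|\le T_0\sigma^2(k+\sqrt{2p})\le3B^2$.

Since $\langle\nabla_t,\theta_t-\theta^*\rangle\ge0$, the iterates of run $j$ satisfy
$$\mathbb E\|\Pi(\theta_t-\theta^*)\|^2\le r^2+\eta_j^2B^2=r^2+4^j\qquad(t\le T_0+1).\tag{15}$$

*Runs with $j<j^*$.* Convexity and $\theta_t=-\eta_j\sum_{i<t}y_i$ give
$$X_j\le r\|\Pi S_j\|+\frac{\eta_j}2\sum_t\|\Pi y_t\|^2+\sigma\Big|\sum_t\langle z_t,\Pi(\theta_t-\theta^*)\rangle\Big| .$$
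If the run is accepted, then $\|\Pi S_j\|^2\le90B^2+|e_j|$. The second term has mean at most $rB/2$. By (15), the third has mean at most $\sqrt2\,rB$. Hence $\mathbb E[X_j\mathbf 1\{\text{run }j\text{ accepted}\}]\le12rB$.

*Runs with $j\ge j^*$.* By (1), $\mathbb EX_j\le2^jB$. Since $\theta_{T_0+1}=-\eta_jS_j$, (15) gives $\mathbb E\|\Pi S_j\|^2\le6B^2$. By Markov's inequality, the run is rejected with probability at most $1/10$.

Run $j$ is output only if runs $j^*,\dots,j-1$ are all rejected, an event independent of $X_j$. These runs therefore contribute at most
$$\sum_{j\ge j^*}10^{-(j-j^*)}\,2^jB\le3(1+r)B .$$

Altogether, $\mathsf{Risk}\le CJ(1+r)B/T_0$. Substituting the value of $B$ and using $T_0\ge T/(2J)$ completes the proof. ∎
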